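# The Exact Order of the Error of Range-Based MDS-MAP and Hop-TERRAIN under Power-Law Detection Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ sensors uniformly in $[0,1]^d$, and let two sensors at distance $z\le R$ detect each other with probability $\min\{1,\alpha(R/z)^\beta\}$. Karbasi and Oh bounded the errors of the localization algorithms MDS-MAP and Hop-TERRAIN in this model by a quantity that does not depend on $\beta$. We prove matching upper and lower bounds for the range-based case, in which detected distances are measured exactly. We fix $d\ge2$ and $\beta\notin\{d+1,2d\}$. We assume $R\le(\log n)^{-C}$ and a density condition that holds whenever $\alpha^2nR^d\ge C\log n$. For Hop-TERRAIN we use $d+1$ corner anchors and consider sensors at distance at least $R$ from them.

Both errors have order $(\alpha^{\gamma}nR^d)^{-2/(d-1)}$ times an explicit logarithmic factor in $\alpha$. The exponent $\gamma$ has phase transitions at $\beta=(d+1)/2$, $d+1$ and $2d$. In the four phases it equals $1$, $(d+1)/(2\beta)$, $1/2$ and $d/\beta$.

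## I. Introduction

A sensor can measure its distance only to nearby sensors, and some of those measurements fail. MDS-MAP [1] and Hop-TERRAIN [2] replace each missing distance by the length of a shortest path. Their accuracy therefore depends on how straight a path the surviving links allow.

Karbasi and Oh [3] analysed both algorithms when the detection probability decays like a power $\beta$ of the distance, down to a value $\alpha$ at the radio range $R$. For $d\in\{2,3\}$, $\beta<d$ and $\alpha^2nR^d\ge C\log n$, they bounded the error by
$$O\Big(\big(\log n/(\alpha nR^d)\big)^{1/d}+R\Big).\tag{1}$$
They proved this for connectivity data and deduced the same bound for the range-based model. Their simulations suggest that in the latter model the second term is absent.

We determine how far (1) can be improved in the range-based model. More precisely, let $\Gamma=2+\log(1/\alpha)$ and define
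$$
\mathcal E=\begin{cases}
(\alpha nR^d)^{-2/(d-1)}, & 0\le\beta<\frac{d+1}2,\\[2pt]
(\alpha nR^d\,\Gamma)^{-2/(d-1)}\log\Gamma, & \beta=\frac{d+1}2,\\[2pt]
(\alpha^{(d+1)/(2\beta)}nR^d)^{-2/(d-1)}\,\Gamma^{\Delta}, & \frac{d+1}2<\beta<d+1,\\[2pt]
(\alpha^{1/2}nR^d)^{-2/(d-1)}, & d+1<\beta<2d,\\[2pt]
(\alpha^{d/\beta}nR^d)^{-2/(d-1)}, & \beta>2d,
\end{cases}\tag{2}
$$
where $\Delta=1/\log_2\frac{d+1}{\beta}$. Suppose that $R$ is at most a fixed negative power of $\log n$ and that the network satisfies the density condition of Section III. We show that the error of MDS-MAP lies between two constant multiples of $\mathcal E$. The same holds for the largest error of Hop-TERRAIN with corner anchors, over the sensors at distance at least $R$ from the anchors.

For fixed $\alpha$, all five expressions have the same order. They separate as detection becomes unreliable, and the first transition occurs inside the range $\beta<d$ treated in [3]. In three dimensions it occurs exactly at the inverse-square law.

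## II. Related work

With exact distances and no failures, MDS-MAP is Isomap. For that case, Arias-Castro and Le Gouic [4] and Arias-Castro, Javanmard and Pelletier [5] give upper bounds which, in the cube, have order $(\log n/(nR^d))^{2/d}$. The papers [6], [7], [8] concern hop counts rather than Euclidean lengths.

Frieze and Pegden [9] study Euclidean path lengths when links fail with a probability independent of distance. They locate, up to powers of $\log\log n$, the threshold above which the excess length tends to zero. Qiu et al. [10] examine how shortest paths in soft random geometric graphs align with the straight line. We know of no earlier determination of the order of the excess length under power-law failures.

The closest phase diagram is that of Chatterjee and Dey [11] for long-range first-passage percolation on $\mathbb Z^d$. There the edges have independent exponential weights, and the passage time changes behaviour at exponents $d$, $2d$ and $2d+1$. In our model the weights are Euclidean lengths, so distances are always linear to first order. The transitions occur in the correction term, at different exponents.

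We adapt several methods from long-range percolation:

- the binary hierarchy of long edges of Biskup [12];
- the self-bounding inequality for ball sizes of [11], [13], [14];
- a renormalization in the manner of Berger [15].

The exponent $\Delta$ is Biskup's, with $d$ replaced by $(d+1)/2$. The exact order of the corresponding graph distance was found by Biskup and Lin [16]. Our use of isotropy and concentration to prove linearity follows Howard and Newman [17].

Sections III and IV describe the model and the algorithms. Section V states the results and Section VI proves them. The Appendix states the standard tools we use.

## III. Model definition

The positions $x_1,\dots,x_n$ are independent and uniform in $[0,1]^d$, and $d_{ij}=|x_i-x_j|$. Given the positions, pairs are joined independently with probability $p(d_{ij})$, where
$$p(z)=\min\{1,\alpha(R/z)^\beta\}\ \text{ for } z\le R,\qquad p(z)=0\ \text{ for } z>R.$$
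The length of each edge is observed exactly. Let $\hat d_{ij}$ be the least total length of a path from $i$ to $j$.

The numbers $d\ge2$ and $\beta\ge0$ are fixed, while $R$ and $\alpha\in(0,1]$ may depend on $n$. We use the following notation.

| Symbol | Definition |
|---|---|
| $a,\ b$ | $(d-1)/2$ and $(d+1)/2$ |
| $r$ | $\alpha^{1/\beta}R$, the range of certain detection (for $\beta>0$) |
| $\Lambda$ | $R/r$ |
| $K$ | $\alpha nR^d$ if $\beta<b$, and $nr^d$ if $\beta\ge b$ |
| $w$ | $(nr^b)^{-1/a}$ |
| $\theta$ | $(\beta-2b)/(2a)$ |

Our standing hypothesis is that, for a sufficiently large $C_0=C_0(d,\beta)$,
$$\beta\notin\{d+1,2d\},\qquad R\le(\log n)^{-C_0},\qquad K\ge C_0\log n.\tag{H}$$
Since $K\ge\alpha^2nR^d$, the last condition follows from that of [3], up to the constant. For $\beta<b$ and for $\beta>d$, $K$ has the order of the average degree.

## IV. Algorithms

### A. Centralized positioning: MDS-MAP

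Let $X$ be the $n\times d$ position matrix, $L=I-\frac1n\mathbf 1\mathbf 1^T$, $D=(d_{ij}^2)$ and $\hat D=(\hat d_{ij}^2)$. Then $-\frac12LDL=LXX^TL$. MDS-MAP returns $\hat X$ such that $\hat X\hat X^T$ is the best rank-$d$ approximation of $-\frac12L\hat DL$. As in [3], its error is
$$d_{\rm inv}(X,\hat X)=\tfrac1n\|LXX^TL-L\hat X\hat X^TL\|_F .$$

### B. Distributed positioning: Hop-TERRAIN

We add anchors at $0,e_1,\dots,e_d$, which is the deterministic placement of [3]. Sensor $i$ computes its path lengths $\hat d_i(0),\hat d_i(e_1),\dots,\hat d_i(e_d)$ to the anchors and solves the linearized distance equations. The solution has coordinates
$$\hat x_{i,k}=\tfrac12\big(1+\hat d_i(0)^2-\hat d_i(e_k)^2\big).\tag{3}$$

### C. Stretch factor

Fix a unit vector $e$. The *advance* of a step $z$ is $z\cdot e$, and its *cost* is $\chi(z)=|z|-z\cdot e\ge0$. If $e$ points from $u$ to $v$, the total cost of a path from $u$ to $v$ is its length minus $|u-v|$.

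The function $\chi$ is subadditive. Writing $z_\perp$ for the part of $z$ orthogonal to $e$, we have
$$|z_\perp|^2\le2|z|\chi(z),\qquad \chi(z)\le\frac{|z_\perp|^2}{2\,z\cdot e}\quad\text{if }z\cdot e>0.\tag{4}$$
The cap $\{|z|=\ell,\ \chi(z)\le t\}$ has area at most $C(\ell t)^a$, and at least $c(\ell t)^a$ if $t\le\ell$. Hence, for $\varphi\ge0$,
$$\int_{\chi(z)\le t}\varphi(|z|)\,dz\le Ct^a\int_0^\infty\varphi(\ell)\,\ell^a\,d\ell.\tag{5}$$

This suggests where the transitions lie. The points within distance $\ell$ and cost $t$ fill a volume of order $t^a\ell^b$. The number of cheap links of length about $\ell$ at one sensor thus scales as $\ell^{b-\beta}$. The number joining two such regions scales as $t^{2a}\ell^{2b-\beta}$, which becomes $\ell^{2d-\beta}$ when $t$ is proportional to $\ell$. The three exponents change sign at $b$, $2b$ and $2d$.

## V. Main results

Throughout, $c$ and $C$ are positive constants depending only on $d$ and $\beta$, and $n$ is sufficiently large. The first theorem says that shortest paths dilate distances by a common factor, and identifies its order.

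**Theorem V.1 (shortest paths).** Assume (H). There is a deterministic $s=s(n,R,\alpha)$ with
$$c\,\mathcal E\le s\le C\,\mathcal E$$
such that, with probability at least $1-n^{-4}$,
$$|\hat d_{ij}-(1+s)d_{ij}|\le\mathcal E R^{1/5}\qquad\text{whenever }d_{ij}\ge R .$$
This holds with or without the anchors.

**Theorem V.2 (MDS-MAP).** Assume (H). With probability at least $1-n^{-4}$,
$$d_{\rm inv}(X,\hat X)=\big(\sqrt d/6+o(1)\big)s=\Theta(\mathcal E).$$

**Theorem V.3 (Hop-TERRAIN).** Assume (H), place the anchors as in Section IV-B, and let $x_\circ$ be the centre of the cube. With probability at least $1-n^{-4}$,
$$\hat x_i-x_i=2s(x_i-x_\circ)+o(s),$$
uniformly over the sensors at distance at least $R$ from the anchors. The largest error among these sensors is $(\sqrt d+o(1))s=\Theta(\mathcal E)$.

**Remark V.4.** The lower bounds concern these two algorithms, not all estimators. For example, one can calibrate with two anchors, in the spirit of DV-hop [18], by dividing all path lengths by the path length from $0$ to $e_1$. By Theorem V.1 and (3), this reduces the error in Theorem V.3 to $O(\mathcal ER^{1/5})$.

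## VI. Proof of the main theorems

### A. Conventions and key lemmas

We write $\mathrm{plog}$ for a power of $\log n$ whose exponent depends only on $d$ and $\beta$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any prescribed power of $1/n$ by enlarging the constants. We choose $C_0$ last. In particular, $R^{1/20}\,\mathrm{plog}\to0$.

From (2) and (H),
$$\Gamma\le C\log n,\qquad \mathcal E\le CK^{-1/a}\to0,\qquad nR^d\mathcal E^a\ge c.$$
In the last four cases of (2), $w=rK^{-1/a}\le r$, and $R\mathcal E$ equals respectively
$$w\Gamma^{-1/a}\log\Gamma,\qquad w\Gamma^\Delta,\qquad w\Lambda^\theta,\qquad w\Lambda.\tag{6}$$

We work with a Poisson process $\Pi$ of intensity $n$ on $\mathbb R^d$. The cube contains exactly $n$ points with probability at least $c/\sqrt n$, so statements that hold w.o.p. transfer to the original model.

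Let $\Omega$ be the cube or $\mathbb R^d$. For nodes $u,v$ added at fixed positions in $\Omega$, let $T(u,v)$ be the least length of a path between them with interior nodes in $\Pi\cap\Omega$. Put $\ell=|u-v|$, $Y=T(u,v)-\ell$ and $\bar\ell=2\sqrt d$.

By the Mecke formula, a statement that holds w.o.p. uniformly in $u,v$ also holds w.o.p. for all pairs of nodes in a bounded region. We use this without further comment.

**Lemma VI.1 (rough bound).** There is $\kappa=R\mathcal E\,\mathrm{plog}$ such that, for either $\Omega$ and $\ell\le5\bar\ell$, w.o.p.
$$T(u,v)\le(1+\kappa/R)\max(\ell,R).\tag{7}$$
If $\ell<R$, then also w.o.p.
$$T(u,v)^2-\ell^2\le\begin{cases}\mathcal ER^2\,\mathrm{plog},&\beta>b,\\ (\alpha n\max(\ell,\rho))^{-1/a}\,\mathrm{plog},&\beta\le b,\end{cases}\tag{8}$$
where $\rho=(C\log n/(\alpha n))^{1/d}$.

Inequality (7) lets us *bypass* a vertex. In a polygon of length at least $R$ with sides at most $R$, each interior vertex lies inside a portion of length between $R$ and $2R$. Replacing that portion by a path from (7) adds at most $2\kappa$ to the length.

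In the next three lemmas, $\Omega=\mathbb R^d$.

**Lemma VI.2 (upper bound).** If $R\le\ell\le\bar\ell$, then $\mathbb P(Y\le C\mathcal E)\ge2/3$.

**Lemma VI.3 (lower bound).** If $\ell=\bar\ell$, then $\mathbb P(Y\le c\mathcal E)\to0$.

**Lemma VI.4 (linearity).** There is $s\in[c\mathcal E,C\mathcal E]$ such that, for $R\le\ell\le\bar\ell$, w.o.p. $|Y-s\ell|\le\mathcal E\sqrt R\,\mathrm{plog}$.

### B. Proof of Theorem V.1

A path in the cube is also a path in $\mathbb R^d$, and any anchors in its interior can be bypassed at a total extra length $C\kappa$. Lemma VI.4 therefore gives the lower bound on $\hat d_{ij}$.

For the upper bound, take nodes $u,v$ at distance $\ell\ge R$ and put $\delta=R^{1/4}$. If $\ell\le4\delta$, then (7) suffices. Otherwise divide $[u,v]$ into equal parts of length between $\delta$ and $2\delta$. Around each interior division point take a subsegment of length $\delta/4$. Apply to these subsegments the map $x\mapsto x+\tau(x_\circ-x)$, where $\tau=C_1\sqrt{\mathcal E}\,\delta$. The images are collinear and lie at distance at least $\tau/2$ from the boundary.

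The tube of radius $\sqrt{\mathcal E}\,\delta R^{1/8}$ around each image contains on average at least
$$cn\delta^d\mathcal E^aR^{(d-1)/8}\ge c/R$$
nodes. So w.o.p. we can pick one node in each tube. By (4), the polygon from $u$ through these nodes to $v$ has length at most $\ell+C\mathcal E\delta$.

Replace its first and last sides by paths from (7). Replace each other side by a shortest path in $\mathbb R^d$. By Lemma VI.4, such a path has excess at most $C\mathcal E\delta$. By (4), it stays within $C\sqrt{\mathcal E}\,\delta$ of its side, with $C$ independent of $C_1$. For large $C_1$ it therefore lies in the cube.

Summing over the $O(1/\delta)$ sides gives
$$T(u,v)\le(1+s)\ell+\mathcal E\big(\delta+\sqrt R/\delta\big)\mathrm{plog}\le(1+s)\ell+\mathcal ER^{1/5}.\qquad\blacksquare$$

### C. Proof of Theorems V.2 and V.3

Let $W=\hat D-(1+s)^2D$. Entries with $d_{ij}\ge R$ are $O(\mathcal ER^{1/5})$. If $\beta>b$, then (8) gives the same bound for the other entries.

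Suppose $\beta\le b$. W.o.p., each node has at most $Cn\ell^d$ nodes within distance $\ell$, for every $\ell\ge\rho$. Sum (8) over dyadic distances and use $d\ge1/a$. The entries with $d_{ij}<R$ then contribute at most
$$nR^d\big((\alpha nR)^{-1/a}+\mathcal ER^2\big)\mathrm{plog}\le n\mathcal ER^{d+2}\,\mathrm{plog}$$
to each absolute row sum. Since $W$ is symmetric, $\|W\|_2\le Cn\mathcal ER^{1/5}$ in all cases.

The matrix $-\frac12L\hat DL$ is within $\|W\|_2/2$ of the rank-$d$ matrix $M_0=(1+s)^2LXX^TL$. By Hoeffding's inequality, w.o.p. the nonzero eigenvalues of $LXX^TL$ are $(1+o(1))n/12$. Hence the best rank-$d$ approximation is positive semidefinite, and
$$\|\hat X\hat X^T-M_0\|_F\le\sqrt{2d}\,\|\hat X\hat X^T-M_0\|_2\le\sqrt{2d}\,\|W\|_2 .$$
As $L\hat X=\hat X$, we obtain
$$d_{\rm inv}(X,\hat X)=(2s+s^2)\big(\sqrt d/12+o(1)\big)+O(\mathcal ER^{1/5}).$$
This proves Theorem V.2.

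For Theorem V.3, substitute Theorem V.1 into (3):
$$\hat x_i-x_\circ=(1+s)^2(x_i-x_\circ)+O(\mathcal ER^{1/5}).$$
W.o.p. some sensor lies within $R$ of $(1,\dots,1)$, which gives the stated maximum. $\blacksquare$

### D. Proof of Lemmas VI.1 and VI.2

We build paths by successive searches. A search has *price* $y$ if, given the information used to set it up, its outcome $\xi\ge0$ satisfies
$$\mathbb P(\xi>t)\le3e^{-c(t/y)^a}\qquad\text{for }t\le Cy(\log n)^{1/a}.$$
We abort if $\xi$ exceeds this limit. Among polynomially many searches, w.o.p. none aborts. On that event, the sum of the outcomes is at most $\mathrm{plog}$ times the total price, and its mean is at most $C$ times the total price.

**Tubes.** Let $I\subset\Omega$ be a segment of length comparable to $h\le R$. The tube of radius $\zeta\le h/100$ around $I$ has volume at least $ch\zeta^{d-1}$ in $\Omega$. Given a Poisson process of intensity at least $\nu$, take the least $\zeta$ for which the tube contains a point, and let $\xi=\zeta^2/h$.

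If $\nu h^d\ge cK$, this is a search of price $(\nu h^b)^{-1/a}$. By (H), the abort rule keeps $\zeta\le h/100$.

**Chains.** For $h\le\min(\ell,R)$, divide $[u,v]$ into $m=\lceil4\ell/h\rceil$ equal parts. Let $I_i$ be the subsegment of length $h/20$ centred at the $i$th interior division point. We call this the *chain of step $h$*.

The tubes of radius $h/100$ around the $I_i$ are disjoint. A step between consecutive tubes, or between an endpoint and the nearest tube, has length at most $h/2$ and advance at least $h/10$. If $x_i$ is within $\zeta_i\le h/100$ of $I_i$, then (4) gives
$$\text{cost}(u,x_1,\dots,x_{m-1},v)\le C\sum_i\zeta_i^2/h.\tag{9}$$

#### 1) The case $\beta>b$

It suffices to construct a path whose excess is at most $C$ times the sum of the outcomes, with total price $C\mathcal E\max(\ell,R)$. Then (7) and (8) follow directly, and Lemma VI.2 follows from Markov's inequality.

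If $\beta>2d$, use the direct edge when $\ell\le r$ and a chain of step $r$ otherwise. All its steps are edges, and there are $O(\ell/r)$ searches of price $w$.

Now let $\beta<2d$. We will choose scales $r\le h_0<\dots<h_J$, where $h_0\le Cr$ and $J$ is the first index with $h_J\ge R$. Split $\Pi$ into independent layers of intensities $\nu_0,\dots,\nu_J$, and one extra layer of intensity at least $n/2$. If $\ell>R$, a chain of step $R$ in the extra layer leaves $O(\ell/R)$ *gaps* of length at most $R$, at price at most $Cw$ each. If $\ell\le R$, the only gap is $(u,v)$.

We process the levels $j=J,\dots,1$ in turn. At level $j$, all gaps have length at most $\min(h_j,R)$. Those of length at most $h=h_{j-1}$ are left alone.

For a longer gap $(x,x')$, take the two subsegments lying between distances $h/8$ and $h/4$ from its ends. Grow tubes of a common radius $\zeta$ around them until an edge between nodes of layer $j$ joins the two tubes. Inserting this edge leaves two gaps of length at most $h$. By (4), it lengthens the polygon by at most $C\xi$, where $\xi=\zeta^2/h$.

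When $\zeta^2/h=t$, the tubes hold independent Poisson numbers of nodes with means at least $V=c\nu_jh^bt^a$. Each pair is joined with probability at least $p_j=(r/h_j)^\beta$. So the probability of finding no edge is at most
$$\min\{1,\,2e^{-V/8}+e^{-p_jV^2/4}\}\le3e^{-V\sqrt{p_j}/8}.$$
This is therefore a search of price
$$y_j=(\nu_j\sqrt{p_j}\,h_{j-1}^b)^{-1/a},\qquad\text{provided }\nu_j\sqrt{p_j}\,h_{j-1}^d\ge cK.\tag{10}$$
The gaps at level $j$ are determined by the layers used earlier. We need no independence between searches at the same level.

At level $0$, close each gap by a direct edge or by a chain of step $r$ in layer $0$, at price $y_0=C(\nu_0r^b)^{-1/a}$. Each original gap has total price at most $\sum_j2^{J-j}y_j$.

*For $b<\beta<2b$,* put $\sigma=b/\beta$, $\nu_j=cn2^{-j}$ and $h_j=r2^{k_j}$, where
$$k_j=2\sigma k_{j-1}-2j/\beta.$$
If $k_0$ is a large constant, then $k_j$ increases and $k_j\ge(2\sigma)^jk_0/2$. Thus $(2\sigma)^J\le C\Gamma$, which gives $2^J\le C\Gamma^\Delta$. The recursion gives $\nu_j\sqrt{p_j}\,h_{j-1}^b=cnr^b$. So the condition in (10) holds and $y_j\le Cw$. The total is at most $Cw\Gamma^\Delta$.

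*For $2b<\beta<2d$,* put $h_j=rM^j$ and $\nu_j=cn(2^{-j}+2^{j-J})$. Choose the constant $M$ so that $M^\theta\ge16$ and $M^{d-\beta/2}\ge2$. The term $2^{-j}$ ensures the condition in (10). The term $2^{j-J}$, together with $1/a\le2$, gives $y_j\le Cw\,4^{J-j}M^{j\theta}$. The total is at most $CwM^{J\theta}\le Cw\Lambda^\theta$.

By (6), both totals are $O(R\mathcal E)$, as required.

#### 2) Lemma VI.1 for $\beta\le b$

We use only that $p\ge\alpha\ge1/n$ on $[0,R]$ and that $\rho\le R$.

Suppose first that $\ell\ge\rho\log n$. Take the chain of step $h=\min(R,\ell/\log n)\ge\rho$, with tubes of radius $\zeta=C(\log n/(\alpha nh))^{1/(d-1)}$. If the constant in $\rho$ is large, then $\zeta\le h/100$.

Let $N_i$ count the nodes of tube $i$ reachable from $u$ through the successive tubes, with $N_0=1$. Given the past, $N_{i+1}$ is Poisson with mean at least $C'\log n\cdot\min(N_i,1/\alpha)$, where $C'$ is as large as we wish. W.o.p., each $N_{i+1}$ is at least half its conditional mean. There are more than $2\log n$ tubes, so the last contains at least $(C'/2)\log n/\alpha$ reachable nodes. W.o.p. one of them is adjacent to $v$. By (9),
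$$Y\le C\ell\,(\log n/(\alpha nh^d))^{1/a}.$$

If $\ell<\rho\log n$, travel through a node whose distance from $u$ is between $2\rho\log n$ and $3\rho\log n$. Such a node exists w.o.p., and the previous case gives $T(u,v)\le C\rho\log n$.

In both cases, with $\ell_*=\max(\ell,\rho)$,
$$Y\le\ell_*\big(\alpha n\min(\ell_*,R)^d\big)^{-1/a}\,\mathrm{plog}.$$
This implies (8). It also implies (7) when $\ell_*\ge R/2$.

When $\ell_*<R/2$, it gives $Y\le\rho\,\mathrm{plog}$. If this bound is at most $R/2$, then $T(u,v)\le R$. Otherwise $\alpha nR^d\le\mathrm{plog}$, so $\mathcal E\ge1/\mathrm{plog}$, and $Y\le\kappa$ once the power in $\kappa$ is large enough.

#### 3) Lemma VI.2 for $\beta\le b$

Since $\kappa=o(\mathcal E)$, (7) lets us assume $\ell\ge10R$. Take the chain of step $R$. Starting from $x_0=u$, we reach nodes $x_1,\dots,x_{m-10}$ in its successive tubes. We then finish by (7), at extra length $C\kappa$. It suffices to pay a price $CR\mathcal E$ per tube.

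If $\beta<b$, or if $\beta=b$ and $\Lambda$ is bounded, let $x_{i+1}$ be the neighbour of $x_i$ nearest to $I_{i+1}$. The neighbours in this unexplored tube have intensity at least $\alpha n$. The price is $(\alpha nR^b)^{-1/a}\le CR\mathcal E$.

Now let $\beta=b$, with $\Lambda$ larger than a suitable constant. Split $\Pi$ into two equal layers. In the first, grow from $x_i$ a binary tree of depth $J=\lceil\log_2\Gamma\rceil$. To find the children of $x$, reveal its previously unrevealed neighbours at distances between $\Lambda^{1/3}r$ and $\Lambda^{2/3}r$, and keep the two cheapest.

All these searches stay within $R/100$ of $x_i$, so different trees use disjoint regions. Each search multiplies the intensity of unrevealed nodes by at least $1-\Lambda^{-b/3}$. A tree needs at most $2\Gamma$ searches, so this intensity stays above $n/4$. For $t\le r$, the mean number of candidates of cost at most $t$ is therefore at least
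$$cnt^a\int_{\Lambda^{1/3}r}^{\Lambda^{2/3}r}(r/z)^bz^a\,dz\ge c\,\Gamma\,(t/w)^a .$$
So the larger cost of the two children is the outcome of a search of price $y=w\Gamma^{-1/a}$. The average cost from the root to a leaf has mean at most $CJy$.

Keep the cheaper half of the leaves. Each of them costs at most twice the average. In tube $i+1$, the nodes of the second layer adjacent to a kept leaf have intensity at least
$$\tfrac n2\big(1-(1-\alpha)^{\Gamma/2}\big)\ge c\,\alpha\Gamma n.$$
Let $x_{i+1}$ be the one nearest to $I_{i+1}$. This search also has price $Cy$.

By (4), the edge from the leaf to $x_{i+1}$ costs at most $C(\zeta_i^2+\zeta_{i+1}^2)/R$ plus $C$ times the cost of the leaf. The mean cost per tube is thus at most $CJy\le CR\mathcal E$. $\blacksquare$

### E. Proof of Lemma VI.3

Take $e$, the direction from $u$ to $v$, as the first coordinate axis. All paths in this subsection are self-avoiding.

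#### 1) Counting paths, and the case $\beta\le b$

For $\lambda>0$ and $\mu\ge0$, (5) gives
$$\Phi(\lambda,\mu):=n\int p(|z|)e^{-\lambda\chi(z)+\mu|z|}dz\le Cn\lambda^{-a}\int_0^Rp(z)e^{\mu z}z^a\,dz.$$
By the Mecke formula, the sum of $e^{-\lambda\,\text{cost}+\mu\,\text{length}}$ over paths from $u$ through $k$ nodes of $\Pi$ has mean $\Phi^k$. A path from $u$ to $v$, with its last edge removed, has length at least $2$. Hence
$$\Phi(\lambda,\mu)\le\tfrac12\quad\Longrightarrow\quad\mathbb P(Y\le\mu/\lambda)\le e^{-\mu}.\tag{11}$$

- If $\beta<b$, take $\mu=1/R$ and $\lambda=C(\alpha nR^b)^{1/a}$. Then $\mu/\lambda\ge c\mathcal E$.
- If $\beta=b$, take $\mu=(\log\Gamma)/R$. By convexity, $e^{\mu z}\le1+\Gamma z/R$ on $[0,R]$, so the last integral is at most $Cr^b\Gamma$. Take $\lambda=C\Gamma^{1/a}/w$. Again $\mu/\lambda\ge c\mathcal E$.
- If $\beta>b$, take $\mu=1/R$ and $\lambda=C/w$. This proves the lemma when $\Lambda$ is bounded.

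#### 2) Passing between scales

For $t\le\ell$, an *$(\ell,t)$-run* is a path in $\Pi$ with advance at least $\ell$, cost at most $t$, and edges of length at most $\ell$. Let $q(\ell,t)$ be the probability that a run starts in the box
$$Q(\ell,t)=[0,\ell]\times[0,\sqrt{\ell t}\,]^{d-1}.$$
Counting nodes in the box gives $q(\ell,t)\le n\ell^bt^a$.

Stop a run when its advance first reaches $\ell$. Its displacement from the start then stays in $[-\ell,2\ell]$ along $e$, and within $\sqrt{6\ell t}$ transversally by (4). In particular, the event defining $q(\ell,t)$ depends only on the slab with first coordinate in $[-\ell,3\ell]$.

We claim that, for real $M\ge10$ and $t'\le(M-9)t$,
$$q(M\ell,t')\le CM^{2d}\Big(q(\ell,t)^2+(n\ell^bt^a)^2\,p(\ell/M)\Big).\tag{12}$$
A stopped $(M\ell,t')$-run from $Q(M\ell,t')$ lies in a region covered by $CM^d$ translates of $Q(\ell,t)$. The second term in (12) bounds the expected number of edges longer than $\ell/M$ in that region.

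Suppose there is no such edge. Cut the run into successive pieces, ending each when its advance first reaches $\ell$. Each piece advances at most $\ell(1+1/M)$, so there are more than $M-2$ complete pieces. Fewer than $M-9$ of them cost more than $t$. At least eight are therefore $(\ell,t)$-runs. The first and last of these start at least $7\ell$ apart along $e$, in boxes whose slabs are disjoint. Independence and a union bound prove (12).

**Criterion.** *There is a constant $\varepsilon_0>0$ with the following property. Suppose $t_0\le\ell_0=O(R)$, and that either*

- *(i) $\ell_0>2^7R$ and $q(\ell_0,t_0)\le\varepsilon_0$, or*
- *(ii) $\beta>2d$, $\ell_0=r$ and $n\ell_0^bt_0^a\le\varepsilon_0$.*

*Then $\mathbb P(Y\le t_0/(4\ell_0))\to0$.*

To prove this, choose $M_j\in[2^{j+5},2^{j+7}]$ with $\prod_{j<J}M_j=1/\ell_0$. This is possible for large $n$, because the ranges of these products overlap for consecutive $J\ge5$. Note that $J\to\infty$. Put
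$$\ell_{j+1}=M_j\ell_j,\qquad t_{j+1}=(M_j-9)t_j,\qquad q_j=q(\ell_j,t_j).$$
Then $\ell_J=1$ and $t_J\ge t_0/(4\ell_0)$. By (12), for some constant $B\ge2$,
$$q_{j+1}\le B^{j+1}(q_j^2+\pi_j),\qquad\pi_j=(n\ell_j^bt_j^a)^2p(\ell_j/M_j).$$

In case (i), $\ell_j/M_j>R$ for all $j$, so $\pi_j=0$. In case (ii), $\pi_j\le\varepsilon_0^2M_j^\beta(\ell_j/r)^{2d-\beta}$ and $\ell_j/r\ge2^{j(j-1)/2}$. For small $\varepsilon_0$, both cases give $q_0\le B^{-3}$ and $\pi_j\le B^{-2j-6}$. By induction, $q_j\le B^{-j-3}$.

Finally, take a path from $u$ to $v$ of cost at most $t_J$ and delete its first and last edges. What remains is a $(1,t_J)$-run. By (4), it starts in one of a bounded number of fixed translates of $Q(1,t_J)$. Thus $\mathbb P(Y\le t_J)\le Cq_J\to0$, proving the criterion.

#### 3) The cases $\beta>2d$ and $2b<\beta<2d$

For $\beta>2d$, apply (ii) with $t_0=\varepsilon w$ and $\varepsilon$ small.

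For $2b<\beta<2d$ we have $0<\theta<1$. Fix $M$ with $M^\theta\le M-9$, and put $\ell_j=M^jr$ and $t_j=\varepsilon M^{j\theta}w$. Since $2a\theta+2b=\beta$,
$$(n\ell_j^bt_j^a)^2p(\ell_j/M)\le M^\beta\varepsilon^{2a}.$$
Also $q(\ell_0,t_0)\le\varepsilon^a$. For small $\varepsilon$, (12) gives $q(\ell_j,t_j)\le\varepsilon^a$ for all $j$. Apply (i) at the first scale with $\ell_j>2^7R$. At that scale, $t_j/\ell_j\ge cw\Lambda^\theta/R=c\mathcal E$.

#### 4) The case $b<\beta<2b$

By (11), we may assume that $\Lambda$ exceeds a large constant. For an integer $m\ge1$, let $P_m(z)$ be the probability that added nodes $0$ and $z$ are joined by a path of cost at most $mw$. Define
$$g(m)=1+n\int P_m(z)\,dz,\qquad S(m)=\sum_{i=1}^mg(i)\,g(m+1-i).$$
Choose $C_2$ so that $\Phi(C_2/w,0)\le1/e$. The mean number of $k$-edge paths from $0$ of cost at most $mw$ is then at most $e^{C_2m-k}$. In particular, $g(m)\le2e^{C_2m}$.

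A path from $0$ to $z$ with at most $H$ edges has an edge of length at least $|z|/H$. If its cost is at most $mw$, the parts before and after this edge cost at most $iw$ and $(m+1-i)w$, for some $1\le i\le m$. These parts are disjoint. By the Mecke formula and the BK inequality, such a path exists with probability at most $(Hr/|z|)^\beta S(m)$.

Moreover, $P_m(z)=0$ unless $\chi(z)\le mw$. By (5), for every $\tau>0$,
$$n\int_{|z|\ge\tau r}P_m(z)\,dz\le Cm^aH^\beta\tau^{b-\beta}S(m)+e^{C_2m-H}.\tag{13}$$
The region $|z|<\tau r$ contributes at most $Cm^a\tau^b$. Taking $H=\lceil C_2m\rceil$ and $\tau=HS(m)^{1/\beta}$ yields
$$g(m)\le Cm^dS(m)^\sigma,\qquad\sigma=b/\beta\in(\tfrac12,1).$$
So $F(k)=\log g(k+1)$ satisfies
$$F(k)\le C\log(k+2)+\sigma\max_{i+j=k}\big(F(i)+F(j)\big).\tag{14}$$

We now solve (14). Put $\delta=1/\Delta=\log_2(2\sigma)$ and $\varphi(k)=k^\delta-\frac12k^{\delta/2}$. On $[0,1]$, the function $\sigma(x^\delta+(1-x)^\delta)$ has maximum $1$, attained only at $x=1/2$. Near that point, $\sigma(x^{\delta/2}+(1-x)^{\delta/2})\ge1+c$. Treating separately $i/k$ near $1/2$ and away from $1/2$, we obtain, for all large $k$ and $i+j=k$,
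$$\sigma\big(\varphi(i)+\varphi(j)\big)\le\varphi(k)-ck^{\delta/2}.\tag{15}$$

It follows by induction that $F(k)\le C'\varphi(k)$ for $k\ge1$. Bounded $k$ are covered by the exponential bound on $g$. If the maximum in (14) has $i=0$ or $j=0$, rearranging gives $F(k)\le C\log(k+2)$. Otherwise the gain in (15) absorbs the logarithmic term. Thus
$$g(m)\le\exp(Cm^{1/\Delta}).$$

Take $m=\lfloor\varepsilon\Gamma^\Delta\rfloor$. For small $\varepsilon$ and large $\Lambda$, we have $S(m)\le\Lambda^{(\beta-b)/4}$. Use (13) with $\tau=\Lambda$ and $H=\lceil C_2m+(\beta-b)\log\Lambda\rceil$ to get
$$\psi:=n\int_{|z|\ge R}P_m(z)\,dz\le\Lambda^{-(\beta-b)/2}.$$

Fix an integer $k\ge2^7$ with $k(\beta-b)/2>b$. Since edges have length at most $R$, a $(2kR,mw)$-run begins with $k$ successive pieces that each advance at least $R$ and cost at most $mw$. By the Mecke formula and the BK inequality,
$$q(2kR,mw)\le n(2kR)^b(mw)^a\psi^k=(2k\Lambda)^bm^a\psi^k\le\varepsilon_0$$
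for large $\Lambda$. Case (i) of the criterion applies, and $mw/(2kR)\ge c\mathcal E$. $\blacksquare$

### F. Proof of Lemma VI.4

For $R\le\ell\le\bar\ell$, let $f(\ell)$ be a median of $Y$. By isotropy it can be chosen to depend only on $\ell$. Put $f(\ell)=0$ for $\ell<R$. Lemma VI.2 gives $0\le f\le C\mathcal E$.

**Concentration.** Tile space by cubes of side $R$. For each tile $Q$, let $\omega_Q$ record its nodes together with independent uniform marks. Each node has one mark for each possible partner, indexed by the partner's tile and rank within that tile. Decide each edge by the mark of its lexicographically first endpoint. The $\omega_Q$ are independent, and an edge depends only on the tiles of its endpoints.

Let $\mathcal G$ be the event that (7) holds for all pairs of nodes within $2\bar\ell$ of $u$. It holds w.o.p. Only finitely many tiles affect the events considered below.

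Fix $t\le2\bar\ell$ and $\omega\in\mathcal G$ with $T(u,v)\le t$. Cut a shortest path into $O(1/R)$ blocks of lengths between $R$ and $3R$. Let $A_Q$ count the blocks that have a node in $Q$. Each block meets boundedly many tiles, so $\sum_QA_Q\le C/R$. By (7), the part of the path between its first and last visits to $Q$ has length at most $R\,\mathrm{plog}$. Hence $A_Q\le\mathrm{plog}$, and
$$\sum_QA_Q^2\le\mathrm{plog}/R.$$

Now take any $\omega'\in\mathcal G$. Call a block *damaged* if it has a node in a tile where $\omega'$ differs from $\omega$. Undamaged blocks are still paths in $\omega'$. Each maximal string of damaged blocks has length at least $R$, and its endpoints are present in $\omega'$. Replacing these strings by paths from (7) gives
$$T_{\omega'}(u,v)\le t+3\kappa\sum_QA_Q\,\mathbf 1\{\omega_Q\ne\omega'_Q\}.$$
By Talagrand's inequality, there is $\eta=\mathcal E\sqrt R\,\mathrm{plog}$, with $\eta\ge2\kappa$, such that
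$$\mathbb P(\mathcal G,\ T\le t)\;\mathbb P(\mathcal G,\ T\ge t+\eta)\le e^{-(\log n)^2/4}.$$
Taking $t=\ell+f(\ell)$ and $t=\ell+f(\ell)-\eta$ shows that, for $R\le\ell\le\bar\ell$, w.o.p.
$$|Y-f(\ell)|\le\eta.\tag{16}$$

**Approximate additivity.** We claim that, for $\ell=\ell_1+\ell_2\le\bar\ell$,
$$|f(\ell)-f(\ell_1)-f(\ell_2)|\le C\eta.\tag{17}$$
We may assume $\ell\ge R$ and $\ell_1,\ell_2>0$.

Add a node $z\in[u,v]$ at distance $\ell_1$ from $u$. Join it to $u$ and to $v$ by shortest paths, using a straight segment instead when the distance is less than $R$. Then bypass $z$. By (16),
$$f(\ell)\le f(\ell_1)+f(\ell_2)+4\eta.\tag{18}$$

For the reverse inequality, take a shortest path from $u$ to $v$. Let $x$ be its first node with $|x-u|>\ell_1-R$, and let $x'$ be its last node with $|x'-v|>\ell_2-R$. Then $|x-u|\le\ell_1$ and $|x'-v|\le\ell_2$. The node $x'$ cannot strictly precede $x$, since that would give $|u-v|\le\ell-R$.

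By the triangle inequality, $Y$ is at least the sum of the excesses of the portions from $u$ to $x$ and from $x'$ to $v$. Hence w.o.p.
$$Y\ge f(|x-u|)+f(|x'-v|)-2\eta.$$
Since $f$ vanishes on $[0,R)$, (18) gives $f(|x-u|)\ge f(\ell_1)-4\eta$, and likewise for $x'$. Together with (16), this proves (17).

**Linearity.** Put $s=f(\bar\ell)/\bar\ell$. Lemmas VI.2 and VI.3 give $c\mathcal E\le s\le C\mathcal E$. Let $f_0(\ell)=f(\ell)-s\ell$ and $U=\sup_{[0,\bar\ell]}|f_0|$.

For $\ell\le\bar\ell/2$, applying (17) to $\ell+\ell$ gives $|f_0(\ell)|\le U/2+C\eta$. For $\ell>\bar\ell/2$, it gives $|f_0(\ell)|\le|f_0(\bar\ell-\ell)|+C\eta$, because $f_0(\bar\ell)=0$. Hence $U\le C\eta$, and the lemma follows from (16). $\blacksquare$

## VII. Conclusion

Under (H), range-based MDS-MAP has error of exact order $\mathcal E$, and so does Hop-TERRAIN outside the radio range of its corner anchors. The dependence on the reliability $\alpha$ passes through four phases as $\beta$ grows. The first two transitions arise because nearly straight paths explore regions of effective dimension $(d+1)/2$.

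We have not treated the critical values $\beta=d+1$ and $\beta=2d$, which lie outside the range of [3]. Radio ranges larger than $(\log n)^{-C_0}$ also remain open. So do connected networks with $(d+1)/2\le\beta\le d$ that are too sparse to satisfy (H).

## Appendix

**A. The Mecke formula [19].** For a nonnegative measurable function $F$,
$$\mathbb E\sum_{x_1,\dots,x_k\in\Pi\ \text{distinct}}F(x_1,\dots,x_k;\Pi)=n^k\int\mathbb E\,F\big(x_1,\dots,x_k;\Pi\cup\{x_1,\dots,x_k\}\big)\,dx_1\cdots dx_k .$$
The same holds when $F$ also depends on the independent edge variables.

**B. The BK inequality [20].** For increasing events of finitely many independent Bernoulli variables, the probability that they occur on disjoint sets of variables is at most the product of their probabilities.

We use the following consequence. Fix finitely many pairs of added nodes and a cost limit for each pair. Consider the event that every pair is joined within its limit by a path with interior nodes in $\Pi$, and that these paths share no edge or interior node. Its probability is at most the product of the probabilities for the individual pairs.

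To deduce this, note that all such paths lie in a bounded region. Replace $\Pi$ there by independently occupied sites of a fine grid, and apply the discrete inequality to the site and edge variables. Then let the mesh tend to zero. The probabilities converge because, almost surely, no path through a Poisson node has cost exactly equal to its limit, and no pair containing a Poisson node is at distance exactly $R$.

**C. Talagrand's inequality [21].** For a measurable subset $\mathcal A$ of a finite product of probability spaces, define
$$d_T(\omega,\mathcal A)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \inf_{\omega'\in\mathcal A}\sum_i\lambda_i\mathbf 1\{\omega_i\ne\omega_i'\}.$$
Then $\mathbb P(\mathcal A)\,\mathbb P\big(d_T(\cdot,\mathcal A)\ge z\big)\le e^{-z^2/4}$ for every $z\ge0$.
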